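# A Short Proof of the Approximate $L^p$-Difference Theorem for Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\langle a_j\rangle$ and $\langle b_j\rangle$ be integer sequences of length $n$ with entries bounded by $M$. Suppose that each nonzero entry is presented once, in full, in an arbitrarily ordered stream. Fong and Strauss proved that, for rational $p\in(0,2]$, one pass suffices to approximate $\sum_j|a_j-b_j|^p$ with relative error $\varepsilon$ and failure probability $\delta$. The space and per-item time are polynomial in $\log n$, $\log M$, $\log(1/\delta)$ and $1/\varepsilon$.

We give a short, self-contained proof of this theorem. Each value is mapped to a point on a circle, using a random frequency, and the points are added with four-wise independent signs. The logarithm of the frequency has a two-sided exponential distribution, so the main estimate reduces to the triangle inequality. The proof needs neither stable distributions nor a pseudorandom generator, treats all $p\in(0,2]$ alike, and accounts for finite precision.

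## 1 Introduction

Two sites, such as network routers, may each hold a table too large to transmit and still need to know how far apart the tables are. A natural measure is the $L^p$-difference
$$F=\sum_j|a_j-b_j|^p .$$
Small-space, one-pass approximations were found for $p=2$ by Alon, Matias and Szegedy [AMS96], and for $p=1$ by Feigenbaum, Kannan, Strauss and Viswanathan [FKSV99]. Fong and Strauss [FS01, Theorem 2] covered the rest of the range:

> Fix a rational $p\in(0,2]$. If the values of two integer functions on $n$ points, bounded by $M$, arrive once each and in any order, then one pass determines $F$ to within a factor $1\pm\varepsilon$ with probability at least $1-\delta$. The space and per-item time are $(\log n\,\log M\,\log(1/\delta)/\varepsilon)^{O(1)}$.

This paper gives a simpler proof of that statement. We do not try to improve the exponent.

### 1.1 What Is Simplified

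The original proof builds a self-similar $\pm1$ sequence suited to $p$. It bounds the discrepancy of this sequence from above and below, and then analyzes a random dilation, translation and rounding. The best-known alternative, due to Indyk [I00], is quick to describe, but a complete proof needs both the theory of $p$-stable distributions and Nisan's generator [N92]. Later proofs avoid the generator at the price of further analysis (see Section 4.1).

Our argument adds only two inequalities to the $p=2$ calculation of [AMS96]. The first, $\sin^2x\le|x|^p$, controls the variance. The second, $\bigl||v-y|-|v|\bigr|\le|y|$, controls the mean. We evaluate no integral and make no case distinction on $p$. The ingredients have a history, which we record in Section 4.1.

### 1.2 Organization

Section 2 fixes the model and proves the usual amplification lemma. Section 3 contains the algorithm and its complete analysis. Section 4 compares the proof with earlier ones and notes its limits.

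## 2 Background

### 2.1 Model of Computation

We use the model of [FKSV99, FS01]. A stream item is a triple $(j,c,\theta)$, where $0\le j<n$, $c$ is an integer with $|c|\le M$, and $\theta=\pm1$. The item declares $a_j=c$ if $\theta=+1$ and $b_j=c$ if $\theta=-1$. Each pair $(j,\theta)$ occurs at most once, and undeclared values are zero. The two functions are fixed in advance, and the order of the items is arbitrary. We measure space in bits and time in bit operations.

Throughout, $n,M\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. After decreasing $\varepsilon$ by at most a factor of two, we may assume that $1/\varepsilon$ is an integer. We write $\log$ for the base-2 logarithm and $\mathrm i$ for $\sqrt{-1}$. The notation $x=e^{\pm\eta}y$ means $e^{-\eta}y\le x\le e^{\eta}y$, and $x=(1\pm\eta)y$ is read in the same way.

We need uniform, four-wise independent signs $\sigma_0,\dots,\sigma_{n-1}$. The standard construction [AS92] identifies the indices with distinct elements of the field of size $2^{\lceil\log n\rceil}$. It picks a random polynomial of degree at most three and reads $\sigma_j$ from one fixed bit of its value at $j$. The seed has $O(\log n)$ bits, and each sign takes time $(\log n)^{O(1)}$.

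### 2.2 Medians and Means

**Lemma 1.** *Suppose that $E[X]>0$ and $E[X^2]\le K\,E[X]^2$. Let $\eta>0$, let $R\ge16K/\eta^2$, and let $S$ be odd. Divide $RS$ independent copies of $X$ into $S$ groups of size $R$, and let $A$ be the median of the group means. Then $A=(1\pm\eta)E[X]$ with probability at least $1-2^{-S}$.*

**Proof.** By Chebyshev's inequality, a group mean misses the interval $(1\pm\eta)E[X]$ with probability at most $K/(R\eta^2)\le1/16$. If the median misses it, then more than half of the means do. A union bound over sets of groups shows that this has probability at most $2^S16^{-S/2}=2^{-S}$. $\square$

## 3 The Algorithm

**Theorem 2.** *Fix a rational $p\in(0,2]$. In the model of Section 2.1, there is a randomized one-pass algorithm whose output $\widehat F$ satisfies*
$$\Pr\bigl(|\widehat F-F|<\varepsilon F\bigr)\ge1-\delta$$
*if $F>0$, and is always $0$ if $F=0$. Its space, per-item time and reporting time are polynomial in $\log n$, $\log M$, $\log(1/\delta)$ and $1/\varepsilon$. The degree of the polynomial does not depend on $p$.*

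### 3.1 Intuition

Wrap the number line around a circle of diameter one, at speed $t$. Two numbers at distance $d$ land at the ends of a chord of length $|\sin td|$. Weighting the squared chord by $t^{-p}$ gives
$$\frac{\sin^2 td}{t^p}=d^{\,p}\cdot\frac{\sin^2 td}{(td)^p}.$$
The last factor lies in $[0,1]$ and depends only on the product $td$. We choose $t$ at random so that $td$ has nearly the same density as $t$ whenever $1\le d\le 2M$. The mean of the last factor is then nearly a constant $\mu$, whatever $d$ is.

The sketch of [AMS96] estimates a sum of squared chords, so it gives an estimate of $\mu F$. To remove $\mu$, we divide by the corresponding estimate for an input whose $L^p$-difference is $1$.

### 3.2 Construction of $f$

#### 3.2.1 The random frequency

Put
$$\eta=\varepsilon/10,\qquad L=\lceil\log(2M)\rceil/\eta .$$
Then $L$ is an integer and $L\ge20$. Choose $U$ uniformly from $(0,1)$, choose an independent fair sign $s$, and set
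$$t=U^{sL},\qquad f(x)=\tfrac12\bigl(e^{2\mathrm i tx}-1\bigr).$$
Thus $f(0)=0$ and $|f(a)-f(b)|=|\sin t(a-b)|$. Since $-\ln U$ is exponential with mean $1$, the variable $u=\ln t$ has density
$$\rho(v)=\frac1{2L}\,e^{-|v|/L}.$$

Take four-wise independent signs $\sigma_j$, independent of $t$. Our basic counter and estimator are
$$Z=\sum_j\sigma_j\bigl(f(a_j)-f(b_j)\bigr),\qquad X=t^{-p}|Z|^2. \tag{1}$$
The same $t$ serves every index $j$.

#### 3.2.2 Expectation for one coordinate

**Lemma 3.** *Let $\mu=E[t^{-p}\sin^2t]$. Then $\mu\ge1/(32L)$. Moreover, for all integers $a,b\in[-M,M]$,*
$$t^{-p}|f(a)-f(b)|^2\le|a-b|^p, \tag{2}$$
$$E\bigl[t^{-p}|f(a)-f(b)|^2\bigr]=e^{\pm\eta}\mu\,|a-b|^p. \tag{3}$$

**Proof.** Let $h(v)=e^{-pv}\sin^2(e^v)$, so that $\mu=\int h(v)\rho(v)\,dv$. For $-1\le v\le0$ we have $h(v)\ge\sin^2(1/e)>1/8$ and $\rho(v)\ge1/(4L)$. Hence $\mu\ge1/(32L)$.

Both (2) and (3) are trivial if $a=b$. Otherwise, let $d=|a-b|\in[1,2M]$. Then
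$$t^{-p}|f(a)-f(b)|^2=d^{\,p}\,h(u+\ln d).$$
For $x>0$ we have $\sin^2x\le\min(1,x^2)\le x^p$. Therefore $h\le1$, which gives (2).

Since $0\le\ln d\le\eta L$, the triangle inequality gives $\rho(v-\ln d)=e^{\pm\eta}\rho(v)$ for every $v$. As $h\ge0$, it follows that
$$E[h(u+\ln d)]=\int h(v)\,\rho(v-\ln d)\,dv=e^{\pm\eta}\mu,$$
which gives (3). $\square$

#### 3.2.3 Precision

Rounding requires only a crude Lipschitz bound. Given an integer $k\ge1$ and a tolerance $\tau\in(0,1]$, put
$$Q=2ML\,2^{k(2L+1)},\qquad P=\bigl\lceil\log(34\,Q^2n^2/\tau)\bigr\rceil .$$
The algorithm draws only the first $P$ binary digits of $U$. Since $P\ge k$, these digits determine whether $U\ge2^{-k}$.

If $U\ge 2^{-k}$, the algorithm evaluates $w=t^{-p}$ and each required $f(c)$ at the truncated value of $U$. It uses a deterministic fixed-point routine that has absolute error at most $2^{-P}$ and returns $0$ for $f(0)$. All subsequent arithmetic is exact. Hats denote the computed quantities.

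**Lemma 4.** *If $U\ge2^{-k}$, then $|\widehat X-X|\le\tau$ on every input.*

**Proof.** Regard $w=U^{-spL}$ and $f(c)$ as functions of $U\in[2^{-k},1]$. Then
$$w\le 2^{2kL},\qquad \Bigl|\frac{dw}{dU}\Bigr|\le2L\,2^{k(2L+1)},\qquad \Bigl|\frac{df(c)}{dU}\Bigr|\le ML\,2^{k(L+1)},$$
and all three bounds are at most $Q$. So $w$ and each $f(c)$ are computed with error at most $\zeta=2Q\,2^{-P}\le1$.

There are at most $2n$ items, so $|\widehat Z-Z|\le2n\zeta$. Also $|Z|\le n$, whence $|\widehat Z|\le3n$. Therefore
$$
\begin{aligned}
|\widehat X-X|&\le|\widehat w-w|\,|\widehat Z|^2+w\,\bigl(|\widehat Z|+|Z|\bigr)\,|\widehat Z-Z|\\
&\le9n^2\zeta+8Qn^2\zeta\le34\,Q^2n^2\,2^{-P}\le\tau. \qquad\square
\end{aligned}
$$

### 3.3 Top Level Algorithm, Correctness

Let $R=2^{11}L/\eta^2$, let $S$ be the least odd integer that is at least $\log(4/\delta)$, and let $N=RS$. The algorithm appears in Figure 1. It uses the precision of Section 3.2.3 with
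$$k=\lceil\log(2N/\delta)\rceil,\qquad\tau=\eta/(64L).$$

> **Fig. 1: The algorithm**
>
> **Initialize.** Create $N$ independent copies of $(U,s,\sigma)$. Each copy has its own frequency $t$, function $f$, and counter $Z=0$. If some copy has $U<2^{-k}$, output $0$ and stop.
>
> **Stream processing.** On item $(j,c,\theta)$, each copy adds $\theta\,\sigma_j f(c)$ to its counter.
>
> **Report.** Divide the copies into $S$ groups of size $R$.
> Let $A$ be the median of the group means of $t^{-p}|Z|^2$.
> Let $B$ be the median of the group means of $t^{-p}|f(1)|^2$.
> Output $A/B$, or $0$ if $B=0$.

Because $f(0)=0$, undeclared values cause no difficulty. In exact arithmetic, each counter ends at the value given in (1), regardless of the order of the items.

**Lemma 5.** *The estimator in (1) satisfies $E[X]=e^{\pm\eta}\mu F$ and $E[X^2]\le128L\,E[X]^2$.*

**Proof.** Condition on $t$, and put $z_j=f(a_j)-f(b_j)$ and $Y=t^{-p}\sum_j|z_j|^2$. Pairwise independence of the signs gives $E[X\mid t]=Y$. Summing (3) over $j$ proves the first claim.

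Next, expand
$$|Z|^4=\sum_{j_1,j_2,j_3,j_4}\sigma_{j_1}\sigma_{j_2}\sigma_{j_3}\sigma_{j_4}\,z_{j_1}\overline{z_{j_2}}\,z_{j_3}\overline{z_{j_4}}.$$
By four-wise independence, a term has conditional mean zero unless its indices can be matched into two pairs of equal indices. There are three matchings. For each one, the absolute values of the corresponding terms sum to $(\sum_j|z_j|^2)^2$. Hence $E[X^2\mid t]\le3Y^2$.

By (2) we have $Y\le F$, so $E[X^2]\le3F\,E[Y]=3F\,E[X]$. Finally, the first claim and Lemma 3 give
$$3F\le3e^{\eta}E[X]/\mu\le 96e^{\eta}L\,E[X]\le128L\,E[X].\qquad\square$$

**Proof (of Theorem 2).** We prove correctness here and bound the resources in Section 3.5.

If $F=0$, every nonzero number added to a counter is cancelled by its exact negative. The output is then $0$.

Suppose that $F>0$. Since the values are integers, $F\ge1$. For the analysis, extend each truncated $U$ by further random digits, and let $A$ and $B$ be the resulting exact quantities in Figure 1.

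The variable $t^{-p}|f(1)|^2$ has mean $\mu$. It is the estimator (1) for the one-item stream $(0,1,+1)$, so Lemma 5 applies to it as well. Apply Lemma 1 twice, with $K=128L$, and take a union bound. With probability at least
$$1-2\cdot2^{-S}-N2^{-k}\ge1-\delta,$$
every copy has $U\ge2^{-k}$, and
$$A=(1\pm\eta)E[X],\qquad B=(1\pm\eta)\mu .$$

Assume that this event occurs. A mean or median moves by at most $\tau$ when each of its arguments does. So Lemma 4 gives $|\widehat A-A|\le\tau$ and $|\widehat B-B|\le\tau$. We have $\tau\le\eta\mu/2$ and $E[X]\ge e^{-\eta}\mu F\ge\mu/2$. Therefore
$$\widehat A=(1\pm2\eta)E[X],\qquad\widehat B=(1\pm2\eta)\mu .$$
By Lemma 5, the output $\widehat A/\widehat B$ lies between $F/\lambda$ and $\lambda F$, where
$$\lambda=e^{\eta}\,\frac{1+2\eta}{1-2\eta}\le\frac1{(1-\eta)(1-2\eta)^2}<\frac1{1-5\eta}=\frac1{1-\varepsilon/2}\le1+\varepsilon .$$
It follows that $|\widehat F-F|<\varepsilon F$. $\blacksquare$

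### 3.4 Algorithm in the Sketch Model

Two sites that share the random bits can separately compute $\sum_j\sigma_jf(a_j)$ and $\sum_j\sigma_jf(b_j)$ for each copy. Subtracting these sums recovers the counters of Figure 1, so the same guarantee holds.

Neither the parameters nor the counters depend on $p$. One may therefore choose $p$ after the sketches are built, provided that the choice is independent of the random bits.

### 3.5 Cost

The parameters satisfy
$$L=O\Bigl(\frac{\log M}{\varepsilon}\Bigr),\qquad N=O\Bigl(\frac{\log M\,\log(1/\delta)}{\varepsilon^3}\Bigr),\qquad P=O\bigl(L\log(N/\delta)+\log n\bigr).$$
Each copy stores $P$ digits of $U$, the sign $s$, the seed for $\sigma$, and a complex counter of $O(P)$ bits. The stored state thus has $O(NP)$ bits.

For each item, a copy evaluates one sign and one value $f(c)$. The truncated frequency is a rational number with $O(LP)$ bits, and $|2tc|\le 2M\,2^{kL}\le2^P$. To compute $f(c)$, reduce $2tc$ modulo $2\pi$ using $O(P)$ digits of $\pi$, and sum $O(P)$ terms of the exponential series. This takes time and workspace $P^{O(1)}$.

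At reporting time, each weight $w=\exp(-spL\ln U)\le2^P$ is likewise computed in time $P^{O(1)}$ by the standard series. What remains is rational arithmetic and sorting.

All costs are therefore $(NP)^{O(1)}$, with an exponent independent of $p$. This is the bound claimed in Theorem 2.

## 4 Discussion

### 4.1 Relationship with Previous Work

**Sources of the ideas.** The signed counter, its fourth moment, and the use of medians of means follow [AMS96]. The overall plan is that of Fong and Strauss [FS01], building on [FKSV99]: feed the counter a random function whose mean squared increments are proportional to $|a-b|^p$. The idea of making the constant of proportionality uniform by a random dilation over many scales is also theirs.

The use of a sinusoid comes from the classical identity
$$\int_0^\infty\frac{\sin^2 td}{t^{1+p}}\,dt=c_p\,|d|^p\qquad(0<p<2).$$
It underlies the Hilbert space embeddings of Schoenberg [S38] and of von Neumann and Schoenberg [vNS41]. Lemma 3 is an approximate form of this identity in which $dt/t$ is replaced by a probability measure. Unlike the identity, the lemma remains valid at $p=2$.

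Sampling frequencies from such a representation is the method of random Fourier features [RR07]. The shift inequality for $\rho$ is the calculation behind the Laplace mechanism in differential privacy [DMNS06].

What we contribute is the combination: a single sinusoid, a frequency whose logarithm has the Laplace distribution, and the weight $t^{-p}$. We have not seen this combination used to prove Theorem 2.

**Closest related work.** Abdullah, Kumar, McGregor, Vassilvitskii and Venkatasubramanian [AKMVV15] work in the same input model. They sketch the Jensen–Shannon and $\chi^2$ divergences by truncating and quantizing an integral of complex exponentials and then applying [AMS96]. They also study sampled frequencies.

Wang [W24] decomposes $|x|^p$ and other functions into harmonics $1-\cos\gamma x$, and obtains one sketch for all $p\in[0,2]$ under general updates. That sketch uses Poisson multipliers at a range of sampling rates and is analyzed with a random oracle.

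Gribelyuk, Lin, Woodruff, Yu and Zhou [GLWYZ26] use the existence of Schoenberg's embedding for adversarially robust moment estimation. They call on existing $L^p$ sketches as subroutines.

**Other proofs.** Indyk's method [I00] requires sampling and discretizing stable variables, controlling their distribution near a quantile, and invoking Nisan's theorem. Kane, Nelson and Woodruff [KNW08] remove the generator and obtain optimal space. To do so, they prove that limited independence suffices for sums of stable variables, using tail asymptotics, Taylor expansion and inclusion–exclusion.

Sampling methods include those of Ganguly and Cormode [GC07] and, for $1\le p\le2$, of Andoni, Krauthgamer and Onak [AKO11]. They combine a heavy-hitter structure with a procedure that reconstructs the sum from noisy coordinates.

In the present proof, Lemma 3 takes the place of this machinery. The remaining lemmas are the $p=2$ argument and routine rounding.

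### 4.2 Determination of Constants

Fong and Strauss leave their normalizing constant implicit and suggest estimating it by a random experiment [FS01, Section 4.3]. The denominator $B$ in Figure 1 carries out that suggestion with the frequencies already drawn. Its error is included in the proof of Theorem 2, so the algorithm has no unspecified constants.

### 4.3 Non-grouped Input Representation

Like the theorem of [FS01], our result assumes that each value arrives in one piece. Since $f$ is not additive, Figure 1 does not apply when $a_j$ is delivered as a sum of increments. The algorithms of [I00, GC07, KNW08, AKO11, W24] handle that more general input, and several of them use much less space than ours.
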